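# ESTIMATING TRACES FROM MATRIX–VECTOR PRODUCTS WITH RELATIVE ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rounded or compressed matrix–vector product has error proportional to the product itself, so an algorithm can reduce its noise by choosing its queries well. We determine how much this helps trace estimation and how much adaptivity it requires. For a $d$-dimensional positive semidefinite matrix $A$, a unit query $v$ receives conditionally centered noise with second moment at most $\omega\|Av\|^2$ in total and at most $\rho\omega\|Av\|^2$ along $v$. For every fixed number $R$ of rounds, the minimax cost of relative error $\varepsilon$ is of order
$$\min\{d,\varepsilon^{-1}\}+\frac{\rho\omega}{\varepsilon^2}+\frac{\sqrt{\rho\omega d}}{\varepsilon}+\omega\Big(\frac{\sqrt{\rho d}}{\varepsilon}\Big)^{2^R/(2^R-1)}.$$
In high dimension, with $\rho=1/d$ and constant $\omega$, one, two and three rounds cost $\varepsilon^{-2}$, $\varepsilon^{-4/3}$ and $\varepsilon^{-8/7}$. Recovering the exact-product cost $O(\varepsilon^{-1})$ takes $(1+o(1))\log_2\log(1/\varepsilon)$ rounds. In particular, that cost is attainable from responses quantized to a constant number of bits per coordinate.

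## 1 INTRODUCTION

When a vector is rounded to a few significant bits, the error scales with its length. The unbiased compressors used in distributed learning behave in the same way (Alistarh et al., 2017). If a positive semidefinite (PSD) curvature or covariance matrix $A$ is accessed through such a compressor, the responses satisfy
$$\mathbb E\,\mathcal O_A(v)=Av,\qquad \mathbb E\|\mathcal O_A(v)-Av\|^2\le\omega\|Av\|^2. \tag{1}$$
A direction with small $\|Av\|$ is therefore *quiet*: its response carries little noise.

With exact products, $O(\varepsilon^{-1})$ calls estimate the trace to relative error $\varepsilon$, and all of them can be chosen in advance (Meyer et al., 2021). Anonymous (2026) finds the minimax cost under an absolute noise bound and covers (1) by bounding $\|Av\|$ uniformly. The resulting guarantee has noise term $d^2\omega\varepsilon^{-2}$. This reduction discards the quiet directions. To use them, an algorithm must first locate them, starting from queries that are not quiet.

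We ask how many rounds this search takes and what each round saves. Theorem 1 gives the minimax order for every fixed number of rounds, jointly in the dimension, accuracy, noise level and noise geometry. Constant relative noise can leave the exact-product query order intact, but only for algorithms with doubly logarithmically many rounds (Corollary 2).

The algorithm maintains a matrix of importance weights and improves it once per round. The lower bound stacks $R$ random low-rank matrices. The noise permitted by each one conceals the next for one more round.

## 2 THE QUERY COST OF RELATIVE NOISE

Fix $d\ge2$, $0<\varepsilon<1/8$, $\omega\ge0$ and $1/d\le\rho\le1$, all known. For an unknown PSD matrix $A$ with trace $\tau$, a unit query $v$ returns $Av+\xi$. Conditionally on the query and the oracle's past,
$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\omega\|Av\|^2,\qquad \mathbb E(v^\top\xi)^2\le\rho\omega\|Av\|^2. \tag{2}$$
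The choice $\rho=1$ adds nothing to (1). A general vector $z$ is queried by normalizing and rescaling, which gives the bounds $\omega\|Az\|^2$ and $\rho\omega\|z\|^2\|Az\|^2$.

An $R$-round algorithm submits $R$ lists of queries, each chosen after the earlier lists have been answered. The oracle answers calls in order. It may use its state, the round number and a fresh seed. It sees neither later calls nor the algorithm's private randomness. Apart from the round number, this is the causal model of Anonymous (2026, Appendix D) with $\omega\|Av\|^2$ in place of $\sigma^2$. It includes independent noise.

An algorithm is *correct* if $\Pr\{|\widehat\tau-\tau|\le\varepsilon\tau\}\ge0.9$ for every such matrix and oracle. Let $q_R$ be the smallest worst-case number of calls made by a correct $R$-round algorithm. Throughout, $c$, $C$ and the constants hidden in $\lesssim$ are absolute. Put
$$x=\frac{\sqrt{\rho d}}{\varepsilon},\qquad \alpha_R=\frac{2^R}{2^R-1},\qquad \Psi_R=\min\{d,\varepsilon^{-1}\}+\frac{\rho\omega}{\varepsilon^2}+\sqrt\omega\,x+\omega x^{\alpha_R}.$$

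**Theorem 1 (Rounds and queries).** *For all parameters above and every $R\ge1$,*
$$cR^{-18}\Psi_R\le q_R\le C\Psi_R.$$
*The upper bound needs no prior information about $\tau$. The lower bound holds even under the promise $\tau\in[1,2]$.*

**Where the exponent comes from.** Normalize $\tau=1$ and let $w=\omega/q$ for a budget $q$. Section 3 measures the loudness of the current queries by a number $a$, initially one. A round replaces $a$ by about $\sqrt{wa}$, until it reaches $1/d+1/q$. The last round has noise variance of order $\rho dwa$. After $R-1$ improvements this is $\rho d\,w^{2-2^{1-R}}$, which equals $\varepsilon^2$ at $q=\omega x^{\alpha_R}$. Section 4 builds an oracle that enforces the same recursion. Appendix A assembles both bounds.

Table 1: Query orders for $\omega=1$ and $d\ge\varepsilon^{-1}$. The last row applies Anonymous (2026, Theorem 1) with $\sigma^2=4$.

| Rounds | $\rho=1/d$ | $\rho=1$ |
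|---|---|---|
| 1 | $\Theta(\varepsilon^{-2})$ | $\Theta(d\varepsilon^{-2})$ |
| 2 | $\Theta(\varepsilon^{-4/3})$ | $\Theta(d^{2/3}\varepsilon^{-4/3})$ |
| 3 | $\Theta(\varepsilon^{-8/7})$ | $\Theta(\varepsilon^{-2}+d^{4/7}\varepsilon^{-8/7})$ |
| $\lceil\log_2\log x\rceil+1$ | $\Theta(\varepsilon^{-1})$ | $O(\varepsilon^{-2}+\sqrt d\,\varepsilon^{-1})$ |
| Earlier guarantee | $O(d\varepsilon^{-2})$ | $O(d^2\varepsilon^{-2})$ |

**Corollary 2 (Recovering the exact-product rate).** *Let $\rho=1/d$, $0<\omega\le1$ and $d\ge\varepsilon^{-1}$, and let $\varepsilon\to0$.*

1. *For fixed $R$, we have $q_R=O(\varepsilon^{-1})$ if and only if $\omega=O(\varepsilon^{1/(2^R-1)})$.*
2. *For fixed $\omega$, $(1+o(1))\log_2\log(1/\varepsilon)$ rounds are necessary and sufficient for $O(\varepsilon^{-1})$ calls.*

*Proof.* Here $\Psi_R$ is of order $\varepsilon^{-1}(1+\omega\varepsilon^{-1/(2^R-1)})$, which gives the first claim. For the second, $2^R-1\ge\log(1/\varepsilon)$ suffices. Conversely, $q_R=O(\varepsilon^{-1})$ forces $\varepsilon^{-1/(2^R-1)}=O(R^{18})$, and hence $\log(1/\varepsilon)=O(2^R\log(2R))$. □

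**Quantized responses.** Following Alistarh et al. (2017), round each coordinate of $y=Av$, independently and without bias, to an adjacent multiple of $2^{-b}\|y\|/\sqrt d$. Then (2) holds with $\omega=4^{-b-1}$ and $\rho=1/d$. The integer coefficients have $\ell_1$ norm at most $(2^b+1)d$, so a response takes $(b+O(1))d$ bits and one scalar. For $d\ge\varepsilon^{-1}$, we obtain $O(\varepsilon^{-1})$ calls in $R$ rounds with
$$b=\Big\lceil\frac{\log_2(1/\varepsilon)}{2^{R+1}-2}\Big\rceil .$$
Each additional round roughly halves this precision, until it becomes constant.

## 3 TURNING ROUNDS INTO QUIETER QUERIES

Subtracting an approximation from the responses leaves their noise unchanged. If the directional bound in (2) is attained, a sphere observation $du^\top\mathcal O_A(u)$ has noise variance $\rho\omega d\|A\|_F^2$. Complete correction (Anonymous, 2026) therefore retains the one-round noise cost even with a perfect approximation. We change the queries themselves.

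All procedures below commute with rescaling the responses, so the analysis assumes $\tau=1$. The lemmas hold conditionally on the preceding rounds. We often use the following bound for a standard Gaussian vector $g$:
$$\mathbb E\|N_1g\|^2\|N_2g\|^2\le3\|N_1\|_F^2\|N_2\|_F^2. \tag{3}$$

### 3.1 WEIGHTS AND THE FINAL ROUND

A *weight* is a symmetric matrix $S$ with $\operatorname{tr}S\le1$ and $S\succeq I/(5d)$. Its *loudness* is
$$L=L(S)=\|AS^{-1/2}\|_F\le\sqrt{5d}.$$
The uniform weight $I/d$ can have loudness $\sqrt d$. The ideal weight $(A+I/d)/2$ has loudness at most $\sqrt2$. Querying Gaussian vectors of covariance $S^{-1}$ gives the following estimates, proved in Appendix C.

**Lemma 3 (Weighted pilot).** *For a weight $S$ and an integer $s\ge1$, one round of $111s$ calls yields matrices $B$ and $\widehat A=A+E$ with $\operatorname{rank}\widehat A\le11s$ and*
$$\mathbb E\|(A-B)S^{-1/2}\|_F^2\lesssim\frac ds+\omega L^2, \tag{4}$$
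$$\mathbb E[E^\top E]\preceq\beta S,\qquad \beta=C\Big(\frac d{s^2}+\frac{\omega L^2}{s}\Big). \tag{5}$$

**Lemma 4 (Final round).** *If a weight $S$ has an eigenspace of codimension at most $m$, where $m\ge1$, then one round of $O(m)$ calls gives an unbiased estimate with*
$$\mathbb E(\widehat\tau-1)^2\lesssim\frac{\rho\omega L^2}{m}+\frac{\mathbf 1\{d>2m\}}{m^2}.$$

*Proof.* If $d\le2m$, put $\Pi=0$. Otherwise let $\Pi$ project onto the stated eigenspace. Choose orthonormal eigenvectors $e_j$ of $S$ spanning $\ker\Pi$, with eigenvalues $\lambda_j$. There are at most $2m$ of them.

Average $e_j^\top\mathcal O_A(e_j)$ over $\lceil m\lambda_j\rceil$ calls and sum over $j$. This uses at most $3m$ calls and estimates $\operatorname{tr}((I-\Pi)A)$ without bias. The errors are martingale differences, so the variance is at most
$$\sum_j\frac{\rho\omega\|Ae_j\|^2}{m\lambda_j}\le\frac{\rho\omega L^2}m.$$

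If $\Pi\ne0$, its rank $d'$ and the corresponding eigenvalue $\lambda$ satisfy $\lambda\le1/d'\le2/d$. Obtain $B$ from Lemma 3 with $s=m$. Later in the same list, query $z_i=\Pi g_i$ for $m$ independent Gaussian vectors. Estimate $\operatorname{tr}(\Pi A)$ by
$$\operatorname{tr}(\Pi B)+\frac1m\sum_i z_i^\top\big(\mathcal O_A(z_i)-Bz_i\big).$$
Given $B$, this is unbiased. By (3), its variance is at most
$$\frac{2\|(A-B)\Pi\|_F^2+3\rho\omega d'\|A\Pi\|_F^2}{m}.$$
Now apply $\|N\Pi\|_F^2\le\lambda\|NS^{-1/2}\|_F^2$ to both terms, and use (4) and $1/d\le\rho$. □

### 3.2 ONE ROUND IMPROVES THE WEIGHT

The old weight need not commute with $A$, and (5) controls the error on one side only. We handle both difficulties by writing $A$ as a sum of five products with observable left factors. The right factors enter only the analysis.

**Lemma 5 (Refinement).** *From $S$, the matrix $\widehat A$ of Lemma 3, and an integer $1\le r\le d$, one can compute without further calls a weight $S'$ with*
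$$\mathbb EL(S')\lesssim\sqrt{d/r}+\sqrt{r\beta}.$$
*If $S$ has an eigenspace of codimension at most $h$, then $S'$ has one of codimension at most $h+11s$.*

*Proof.* Let $P$ project onto the top $\min\{r,\operatorname{rank}\widehat A\}$ left singular vectors of $\widehat AS^{-1/2}$, and put $\bar P=I-P$. Use an SVD to write $P\widehat A=U_1V_1$ with $\|U_1\|_F\|V_1\|_F=\|P\widehat A\|_*$, the nuclear norm. Define
$$U_2=P,\qquad U_3=\bar P\widehat AS^{-1/2},\qquad U_4=\bar PS^{1/2},\qquad U_5=I,$$
$$S'=\frac15\sum_{i:\,U_i\ne0}\frac{U_iU_i^\top}{\|U_i\|_F^2}. \tag{6}$$
This is a weight. If $S-\lambda I$ has range $\mathcal Y$, then each $U_iU_i^\top$ differs from a multiple of $I$ by a matrix with range in $\mathcal Y+\operatorname{range}\widehat A$. This proves the codimension claim.

Since $\|S'^{-1/2}U_i\|_{\rm op}\le\sqrt5\|U_i\|_F$, any identity $A=\sum_iU_iV_i$ implies
$$L(S')\le\sqrt5\sum_i\|U_i\|_F\|V_i\|_F.$$
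Put $\delta=d/r$ and $F=(A+\delta S)^{-1}A$. Then $\delta F^\top SF\preceq A(A+\delta S)^{-1}A\preceq A$, so $\|S^{1/2}F\|_F^2\le1/\delta$. We have $PA=P\widehat A-PE$ and $\bar PA=\bar P(\widehat A+\delta S-E)F$. Thus we may take
$$V_2=-E,\qquad V_3=S^{1/2}F,\qquad V_4=\delta S^{1/2}F,\qquad V_5=-\bar PEF.$$

A best rank-$r$ approximation $A_r$ satisfies $\|A-A_r\|_F^2\le1/r$, because $A$ is PSD with trace one. By the optimality of $P$,
$$\|U_3\|_F\le\|(\widehat A-A_r)S^{-1/2}\|_F\le\sqrt{5\delta}+\|ES^{-1/2}\|_F.$$
The five products $\|U_i\|_F\|V_i\|_F$ are therefore at most
$$1+\sqrt r\|E\|_F,\quad \sqrt r\|E\|_F,\quad \sqrt5+\delta^{-1/2}\|ES^{-1/2}\|_F,\quad \sqrt\delta,\quad \sqrt d\|EF\|_F.$$
The matrix $F$ does not depend on this round's randomness. By (5), every term containing $E$ has expectation at most $\sqrt{r\beta}$. □

> **Algorithm 1: Trace estimation with refined weights**
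>
> Inputs: the oracle, $\omega$, $R$, and an integer $m\ge\max\{1,\omega\}$. The absolute constant $C_1$ is fixed in Appendix A.1.
>
> 1. Set $T=\min\{R-1,m\}$, $S_0=I/d$ and $a_0=1$.
> 2. For $t=1,\dots,T$, set $s_t=\lceil m2^{t-T}\rceil$, $\gamma_t=1/s_t+\sqrt{\omega a_{t-1}/s_t}$ and $a_t=C_1(1/d+\gamma_t)$.
> 3. In round $t$, run the pilot with $(S_{t-1},s_t)$. Form $S_t$ by (6) with $r_t=\min\{d,\lceil1/\gamma_t\rceil\}$.
> 4. In round $T+1$, apply Lemma 4 to $S_T$ with parameter $33m$.
>
> Query count: $O(m)$, uniformly in $R$.

## 4 QUIET DIRECTIONS TAKE ROUNDS TO FIND

Assume $\omega>0$. We first show that every correct algorithm must make many queries or quiet ones.

**Lemma 6 (Hidden shift).** *Let $M\succeq0$ have trace one and an oracle satisfying (2) with $\omega/2$. On this oracle, the queries $v_i$ of a correct algorithm satisfy*
$$\mathbb E\min\Big\{1,\ \frac{32}{\omega x^2d}\sum_i\|Mv_i\|^{-2}\Big\}\ge0.8.$$

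*Proof.* Let $M'=M+4\varepsilon I/d$ and $\pi(v)=\min\{1,32/(\omega x^2d\|Mv\|^2)\}$. To answer for $M'$, run the oracle for $M$ and independently add $4\varepsilon v/(d\pi(v))$ with probability $\pi(v)$. The mean response is $M'v$. The additional centered noise has energy at most $\rho\omega\|Mv\|^2/2$. Since $\|M'v\|\ge\|Mv\|$, this oracle satisfies (2).

Couple the two runs. They agree unless an addition occurs, and the displayed expectation bounds the probability of that event. The success intervals for traces $1$ and $1+4\varepsilon$ are disjoint, so the outputs must differ with probability at least $0.8$. □

Taking $M=I/d$ with exact responses gives
$$q_R\ge\frac{\rho\omega}{40\varepsilon^2}=\frac{\omega x^2}{40d}. \tag{7}$$

A random projection $W$ would be an easy instance, since one exact product gives the kernel vector $v-Wv$. We use enough distinct eigenvalues to resist polynomial filters of degree $R-1$. A *level of multiplicity $k$* is a matrix $W=O\Lambda O^\top$ with $O$ Haar orthogonal. The diagonal matrix $\Lambda$ has entries $1,4,\dots,R^2$, each repeated $k$ times, and zeros elsewhere. Put $\kappa=R^5k\ge\|W\|_F^2$.

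**The mask.** The following mechanism gives unbiased answers for $W$ while disclosing few new products. Its state is a subspace $\mathcal V$, initially zero. A call consists of a unit vector $v$ and a *rate* $p\in(0,1]$. With $\Pi$ the projector onto $\mathcal V^\perp$, set
$$\Delta=\Pi W\Pi-\frac{\operatorname{tr}(\Pi W)}{\operatorname{tr}\Pi}\Pi,\qquad f=1+\frac{d\|\Delta v\|^2+d^2(v^\top\Delta v)^2}{\kappa},\qquad \pi=\min\{1,pf\},$$
where $\Delta=0$ if $\Pi=0$. Draw $\chi\sim\operatorname{Bernoulli}(\pi)$ and return
$$(W-\Delta)v+\frac\chi\pi\Delta v.$$
If $\chi=1$, the call *leaks* and $v$ is added to $\mathcal V$. At the end of each round, $\mathcal V$ is replaced by $\mathcal V+W\mathcal V$.

For every $W$ and every state, the error $\zeta=(\chi/\pi-1)\Delta v$ is centered, vanishes if $p=1$, and satisfies
$$\mathbb E\|\zeta\|^2\le\frac{\kappa}{pd},\qquad \mathbb E(v^\top\zeta)^2\le\frac{\kappa}{pd^2}. \tag{8}$$

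**Lemma 7 (Masking).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k\ge C_0R$ and $Rk\le d/2$. A strategy whose randomness is independent of $W$ makes boundedly many calls to the mask in at most $R-1$ rounds. It fixes each round's vectors and rates at the start of that round, and all its rates sum to at most $c_0k$. It then outputs at most $q$ unit vectors $u_i$. For every $\eta>0$,*
$$\Pr\Big\{\sum_i\|Wu_i\|^{-2}>\frac{C_0qd}{\eta k}\Big\}\le\eta+e^{-k/16}.$$

Appendix B gives the proof. To see how the lemma is used, ignore powers of $R$. While a level of multiplicity $k$ stays loud, the noise it permits can mask a level of multiplicity $k'$ at rate about $k/(\omega k')$. The lemma then keeps the second level loud for another round if $k'^2\gtrsim kq/\omega$. With $a=1/k$, this is the recursion of Section 2.

## 5 RELATED WORK

The closest work is Anonymous (2026). We take from it the directional parameter $\rho$, the causal oracle, the correction used in Lemma 4, and the use of a rare response to hide a scalar shift. Its noise bound does not shrink with $\|Av\|$, and its optimal algorithm uses two rounds. For exact products, Meyer et al. (2021) and Jiang et al. (2021) attain the optimal order without adaptivity. Chen (2016) studies the product accuracy needed by Hutchinson's estimator. We know of no earlier tradeoff between rounds and queries for PSD trace estimation.

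Our pilot is a weighted form of two-sided sketching, also called generalized Nyström approximation (Tropp et al., 2017; Nakatsukasa, 2020). Its analysis follows Halko et al. (2011). Chen et al. (2025) and Anonymous (2026) analyze perturbed sketches.

Bernoulli-gated unbiased oracles appear in the optimization lower bounds of Arjevani et al. (2023). Reductions from adaptive queries to Gaussian block Krylov spaces are due to Chewi et al. (2024). Dereziński et al. (2026) develop them further and use conditional Haar laws. Our mask limits the number of Krylov starting vectors, and the round constraint limits their degree.

Exponents involving $2^{-R}$ are familiar from batched bandits (Perchet et al., 2016). Round lower bounds are also known for noisy matrix sensing (Kacham & Woodruff, 2023) and Gaussian state tomography (Chen et al., 2026).

## 6 DISCUSSION

Under relative noise, an approximation of $A$ has two uses. It removes probe variance, and it identifies queries whose responses will be more accurate. The second use compounds from round to round, which lets adaptivity substitute for precision.

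The lower bound has two limits. First, it concerns the whole class (2), so a particular quantizer may be easier. The hard oracle is memoryless for $R=1$, so adaptivity is necessary under independent noise as well. For $R\ge2$ it keeps a state, and we have not proved the same exponents for memoryless oracles.

Second, the factor $R^{-18}$ is not optimized. It is polylogarithmic whenever $R$ is, but outside the regime of Corollary 2 the theorem does not in general determine the cost of unrestricted adaptivity. All bounds count oracle calls and assume exact local arithmetic.

## A PROOF OF THE QUERY BOUNDS

### A.1 UPPER BOUND

Run Algorithm 1. Since $\sum_ts_t\le2m+T\le3m$, Lemma 5 shows that $S_T$ has an eigenspace of codimension at most $33m$. Thus Lemma 4 applies, and the total cost is $O(m)$.

**Loudness.** We claim that $\mathbb EL(S_t)\le\sqrt{da_t}$. This holds at $t=0$. Given the claim at $t-1$, the value of $\beta$ in round $t$ satisfies $\mathbb E\sqrt\beta\lesssim\sqrt d\,\gamma_t$. If $\gamma_t\le1$, Lemma 5 gives
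$$d^{-1/2}\,\mathbb EL(S_t)\lesssim r_t^{-1/2}+\sqrt{r_t}\,\gamma_t\lesssim\sqrt{1/d+\gamma_t}.$$
If $\gamma_t>1$, the same final bound follows from $L\le\sqrt{5d}$. A large absolute $C_1$ completes the induction.

**Solving the recursion.** Put $w=\omega/m\le1$ and $\phi_t=1/d+1/m+w^{1-2^{-t}}$, with $0^0=1$. For $t\ge1$,
$$w\phi_{t-1}=w(1/d+1/m)+w^{2-2^{1-t}}\le\phi_t^2.$$
Choose $C_2\ge1$ with $C_1(1+\sqrt{2C_2})\le C_2$. Then $a_t\le C_22^{T-t}\phi_t$. This is clear at $t=0$, and inductively
$$a_t\le C_1\Big(2^{T-t}\phi_t+\sqrt{2^{T-t}w\cdot C_22^{T-t+1}\phi_{t-1}}\Big)\le C_22^{T-t}\phi_t.$$
If $T=m<R-1$, then $w^{1-2^{-m}}\le2\max\{w,1/m\}$, because $m^{2^{-m}}\le2$. In either case, $a_T\lesssim\phi_{R-1}$.

**Final error.** Lemma 4 and conditional Jensen now give
$$\mathbb E|\widehat\tau-1|\lesssim\frac{\mathbf 1\{d>m\}}m+\sqrt{\frac{\rho\omega}m}+\frac{\sqrt{\rho\omega d}}m+\sqrt{\rho d}\Big(\frac\omega m\Big)^{1/\alpha_R}.$$
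Take $m=\lceil C\Psi_R\rceil$ with $C$ large. Since $1<\alpha_R\le2$, the expected error is at most $\varepsilon/10$. Markov's inequality proves correctness. □

### A.2 LOWER BOUND

Exact products satisfy (2). They require $\Omega(\min\{d,\varepsilon^{-1}\})$ adaptive calls on PSD matrices with trace in $[1,2]$ (Anonymous, 2026, Lemma 11, following Woodruff et al., 2022). Equation (7) supplies the second term of $\Psi_R$.

For the last two terms, let $\omega>0$ and consider a correct algorithm with at most $q\ge1$ calls. For a large absolute constant $C_*$, define
$$n=\max\{1,q/\omega\},\qquad \nu_t=\min\{q,n^{1-2^{-t}}\},\qquad k_t=\lceil C_*R^8\nu_t\rceil\qquad(0\le t<R).$$
The $k_t$ are nondecreasing. We will prove
$$\frac q\omega\,\nu_{R-1}\gtrsim R^{-18}x^2. \tag{9}$$

This suffices. Since $\nu_{R-1}\le q$, it gives $q\gtrsim R^{-9}\sqrt\omega\,x$. If $q\ge\omega$, it also gives $(q/\omega)^{2/\alpha_R}\gtrsim R^{-18}x^2$. If $q<\omega$, it gives $q/\omega\gtrsim R^{-18}x^2$. Both cases imply $q\gtrsim R^{-18}\omega x^{\alpha_R}$.

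If $R^2k_{R-1}>d/16$, then (9) follows from (7). Assume from now on that $R^2k_{R-1}\le d/16$.

**The matrix.** Draw independent levels $W_0,\dots,W_{R-1}$ with multiplicities $k_t$. Put
$$\Sigma=R\sum_{\ell=1}^R\ell^2\le R^4,\qquad M=\sum_{t=0}^{R-1}\frac{W_t}{\Sigma k_t}.$$
Then $M$ is PSD with trace one.

The ranges of the levels can be realized as the spans of disjoint column blocks $X_t$ of one standard Gaussian matrix with $d$ rows and at most $d/16$ columns. With probability at least $1-2e^{-d/32}\ge0.9$, all its singular values lie in $[\sqrt d/2,3\sqrt d/2]$ (Davidson & Szarek, 2001, Theorem II.13). Call this event $\mathcal N$. On $\mathcal N$, we have $\|\sum_tX_ty_t\|\ge\frac{\sqrt d}2\|y_j\|\ge\|X_jy_j\|/3$ for all coefficient vectors. Hence
$$\|Mv\|^2\ge b_j(v):=\frac{\|W_jv\|^2}{9\Sigma^2k_j^2}\qquad\text{for all }j\text{ and }v. \tag{10}$$

**The oracle.** In round $j+1$, compute $W_tv$ exactly for $t\le j$. For each $t>j$, use a separate mask, with independent coins, at rate
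$$p=\min\Big\{1,\ \frac{18R^6k_j^2}{\omega k_td\|W_jv\|^2}\Big\}. \tag{11}$$
Return the sum of these answers with coefficients $1/(\Sigma k_t)$.

By (8), each masked level contributes energy at most $\omega b_j(v)/(2R)$ and directional variance at most $\omega b_j(v)/(2Rd)$. On $\mathcal N$, the oracle therefore satisfies (2) with $\omega/2$. We define the run outside $\mathcal N$ by the same rules, and the next step does not condition on $\mathcal N$.

**Each level stays loud in its round.** Define
$$H_j=\frac{k_j^2}{d}\sum_{v\text{ in round }j+1}\|W_jv\|^{-2},\qquad h_j=20C_0Rqk_j.$$
Suppose $t\ge1$ and $H_j\le h_j$ for all $j<t$. By (11), the rates used for level $t$ sum to at most
$$\min\Big\{q,\ \frac{360C_0R^8nk_{t-1}}{k_t}\Big\}.$$
This is at most $c_0k_t$ when $C_*$ is large. Indeed, if $\nu_t=q$, then $k_t\ge C_*q$. Otherwise,
$$k_t^2\ge C_*^2R^{16}\,n\cdot n^{1-2^{1-t}}\ge\tfrac12C_*R^8nk_{t-1}.$$

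Now view the algorithm, the other levels and their masks as one strategy against $W_t$. During rounds $1,\dots,t$, all rates depend only on the queries and on $W_0,\dots,W_{t-1}$. The strategy thus accesses $W_t$ only through its mask. It stops without output if a round would take its total rate above $c_0k_t$. Otherwise it outputs the queries of round $t+1$. For $t=0$, it makes no calls.

Lemma 7 with $\eta=1/(20R)$ gives
$$\Pr\{H_t>h_t,\ H_j\le h_j\text{ for all }j<t\}\le\frac1{20R}+e^{-k_t/16}.$$
Summing over $t$, all the bounds $H_j\le h_j$ hold with probability at least $0.9$.

**Conclusion.** When these bounds and $\mathcal N$ hold, (10) gives
$$\frac1d\sum_i\|Mv_i\|^{-2}\le9\Sigma^2\sum_jh_j\lesssim R^{18}q\nu_{R-1}.$$
Apply Lemma 6 to each realization of the levels in $\mathcal N$ and average. We obtain
$$0.72\le0.1+\frac{CR^{18}q\nu_{R-1}}{\omega x^2},$$
which is (9). All matrices used have trace $1$ or $1+4\varepsilon$. This completes the proof of Theorem 1. □

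## B PROOF OF THE MASKING LEMMA

Put $h=\lfloor k/2\rfloor$. Abort the experiment at the $h$-th leak, and let $\mathcal E$ be the event that it is not aborted. The state $\mathcal V$ always lies in the span of the vectors $W^av$ with $a\le R-1$ and $v$ leaked. Hence $\dim\mathcal V\le d/2$.

Write $\mathbb P$ for the law of this experiment. Define a reference law $\mathbb Q$ by drawing each $\chi$ with probability $p$ instead of $\pi$, leaving all other formulas unchanged.

**Step 1: Gaussian representation under $\mathbb Q$.** We expose $O$ gradually, so that exactly the restriction $O^\top|_{\mathcal V}$ is known. Given the exposed information, $O^\top$ is a Haar isometry from $\mathcal V^\perp$ to $(O^\top\mathcal V)^\perp$. This remains true after exposing the image or preimage of a vector determined by the past. In suitable known bases, such a step reveals one column or row of the remaining Haar block.

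Under $\mathbb Q$, the coins of a round depend only on rates fixed at its start. At each leak, we expose $O^\top v$. At the end of the round, we expose $O$ on the known subspace $\Lambda O^\top\mathcal V$. This performs the update $\mathcal V\leftarrow\mathcal V+W\mathcal V$ and determines $W$ on the old $\mathcal V$.

It also determines every response of the round. The matrix $W-\Delta$ depends only on $\operatorname{tr}W$ and the restriction of $W$ to the state at that call. For a leaked call, $Wv$ is known too, and hence so are $\Delta v$ and $\pi$. The strategy's next choices are therefore determined by the exposed information and its own randomness.

Let $g_1,\dots,g_h$ be independent standard Gaussian vectors. At the $i$-th leak, we can generate $O^\top\Pi v$ by projecting $g_i$ onto $(O^\top\mathcal V)^\perp$ and rescaling to length $\|\Pi v\|$. Fix one output index, and expose that output $u$ in the same way with the next unused Gaussian vector. Each round multiplies by $\Lambda$ once. On $\mathcal E$, it follows that
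$$O^\top u=\sum_{i=1}^h\varphi_i(\Lambda)g_i \tag{12}$$
for some random polynomials $\varphi_i$ of degree at most $R-1$.

**Step 2: every unit vector of the form (12) is loud.** Write $\varphi=(\varphi_1,\dots,\varphi_h)^\top$. Split $[g_1,\dots,g_h]$ into row blocks $G_0,\dots,G_R$ corresponding to the eigenvalues $0,1,4,\dots,R^2$. Block $\ell$ of $O^\top u$ is $G_\ell\varphi(\ell^2)$.

The map $y\mapsto\varphi(y^2)$ has degree less than $2R$, so its central difference of order $2R$ vanishes:
$$\sum_{\ell=-R}^R(-1)^\ell\binom{2R}{R+\ell}\varphi(\ell^2)=0.$$
Thus $\|\varphi(0)\|\le2\sum_{\ell=1}^R\|\varphi(\ell^2)\|$. Let $\sigma=\min_{\ell\ge1}\sigma_{\min}(G_\ell)$. Cauchy–Schwarz and $4\sum_\ell\ell^{-4}<5$ give
$$\|\varphi(0)\|^2\le5\sum_{\ell=1}^R\ell^4\|\varphi(\ell^2)\|^2\le5\sigma^{-2}\|Wu\|^2.$$
Separating the kernel component of $u$ from the rest yields
$$1=\|u\|^2\le\big(1+5\sigma^{-2}\|G_0\|_{\rm op}^2\big)\|Wu\|^2.$$

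For $t\ge1$ and $\ell\ge1$, Halko et al. (2011, Proposition 10.4) give
$$\mathbb Q\Big\{\sigma_{\min}(G_\ell)^{-1}\ge\frac{e\sqrt k}{k-h+1}\,t\Big\}\le t^{-(k-h+1)}\le t^{-k/2}.$$
Gaussian concentration gives $\mathbb Q\{\|G_0\|_{\rm op}\ge3t\sqrt d\}\le e^{-t^2d/2}\le t^{-k/2}$.

Set $C_3=1+180e^2$. Let $X=k/(C_3d\|Wu\|^2)$ if $\mathcal E$ holds and this output exists, and let $X=0$ otherwise. Taking $t=z^{1/4}$ shows that
$$\mathbb Q\{X>z\}\le(R+1)z^{-k/8}\qquad(z\ge1). \tag{13}$$

**Step 3: change of measure.** Compare the two laws of $O$, the strategy's randomness and the coins. A leak contributes the likelihood factor $\pi/p\le f$. Any other call contributes $(1-\pi)/(1-p)\le1$. Therefore
$$\frac{d\mathbb P}{d\mathbb Q}\le Z:=\prod_if_i^{\chi_i}.$$

Before a call under $\mathbb Q$, the matrix $N=O^\top\Delta O$ is known. It is symmetric and traceless, satisfies $\|N\|_F^2\le\kappa$, and is supported on $(O^\top\mathcal V)^\perp$. That space has dimension $d'\ge d/2$, and $O^\top\Pi v$ is uniform on a sphere of radius at most one in it.

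For a standard Gaussian $g$ in that space,
$$\mathbb E\|Ng\|^4\le3\kappa^2,\qquad \mathbb E(g^\top Ng)^4=12\|N\|_F^4+48\operatorname{tr}N^4\le60\kappa^2.$$
Dividing by $\mathbb E\|g\|^4\ge d'^2$ and $\mathbb E\|g\|^8\ge d'^4$ gives the corresponding spherical moments. Hence the conditional mean of $f^2$ is at most an absolute constant $C_4$.

The conditional means of $f^{2\chi}$ and $2^\chi$ are thus at most $e^{C_4p}$ and $e^p$. The factor $f^\chi$ is known after the call, because a leak exposes $O^\top v$. Consequently, the running products of $f^{2\chi}e^{-C_4p}$ and of $2^\chi e^{-p}$ are supermartingales. For small $c_0$ and large $C_0$,
$$\mathbb E_{\mathbb Q}Z^2\le e^{C_4c_0k}\le e^{k/8},\qquad \mathbb Q(\mathcal E^c)\le2^{-h}e^{c_0k}\le e^{-k/4}.$$

Cauchy–Schwarz gives $\mathbb P(\mathcal E^c)\le e^{-k/16}$. With (13), it also gives
$$\mathbb P\{X>z\}\le e^{k/16}\sqrt{R+1}\,z^{-k/16}\le(e^2/z)^{k/16}.$$
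Since $k\ge32$, we conclude that $\mathbb E_{\mathbb P}X\le2e^2$. Sum over the at most $q$ output indices and apply Markov's inequality, with $C_0\ge2e^2C_3$. □

## C PROOF OF THE WEIGHTED PILOT BOUND

The noise in a sketch column and that column's pseudoinverse weight depend on the same Gaussian vector. The next lemma controls their product.

**Lemma 8 (Noisy pseudoinverse).** *Fix $U\in\mathbb R^{d\times k}$ with orthonormal columns and a matrix $J$ with $k$ rows. Draw a standard Gaussian $G\in\mathbb R^{d\times n}$ with $n\ge10k$. Query the columns of $S^{-1/2}G$, and let $\Xi$ be the error matrix. Then $K=(U^\top G)^\dagger J$ satisfies*
$$\mathbb E\|K\|_F^2\le\frac{2\|J\|_F^2}{n},\qquad \mathbb E\|\Xi K\|_F^2\le\frac{24\,\omega L^2\|J\|_F^2}{n}.$$

*Proof.* If $k=0$, then $K=0$. For a standard $k$-dimensional Wishart matrix $\Gamma$ with $l\ge k+4$ degrees of freedom (von Rosen, 1988),
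$$\mathbb E\Gamma^{-1}=\frac{I}{l-k-1},\qquad \mathbb E\Gamma^{-2}=\frac{(l-1)I}{(l-k)(l-k-1)(l-k-3)}.$$
The first formula proves the first claim.

Put $h_i=U^\top g_i$ and $\Gamma_i=\sum_{j\ne i}h_jh_j^\top$. By the Sherman–Morrison formula, row $i$ of $K$ is $h_i^\top\Gamma_i^{-1}J/(1+h_i^\top\Gamma_i^{-1}h_i)$. Given $G$, the columns of $\Xi$ are martingale differences, so
$$\mathbb E\|\Xi K\|_F^2\le\omega\sum_i\mathbb E\big[\|AS^{-1/2}g_i\|^2\,\|J^\top\Gamma_i^{-1}U^\top g_i\|^2\big].$$
The matrix $\Gamma_i$ is independent of $g_i$ and satisfies $\mathbb E\Gamma_i^{-2}\preceq8I/n^2$. Now apply (3). □

*Proof of Lemma 3.* Draw independent standard Gaussian matrices $G,G',G''$ with $10s$, $100s$ and $s$ columns. Query the columns of $S^{-1/2}[G,G',G'']$ in order, in one round. Denote the responses by $Y,Y',Y''$ and their errors by $\Xi,\Xi',\Xi''$. Let $Q$ be an orthonormal basis for the range of $S^{-1/2}Y$, and set
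$$B=Y'(Q^\top G')^\dagger Q^\top S^{1/2},\qquad \widehat A=B+\frac1s\big(Y''-BS^{-1/2}G''\big)G''^\top S^{1/2}.$$
Then $\operatorname{rank}\widehat A\le11s$. By causality, each Gaussian block is independent of the responses that precede it.

**Range error.** Put $D=S^{-1/2}A$, $D_\perp=(I-QQ^\top)D$ and $\mu=5d/s$. Split the eigendecomposition
$$S^{-1/2}AS^{-1/2}=U_1\Lambda_1U_1^\top+U_2\Lambda_2U_2^\top$$
so that $\Lambda_1$ contains the eigenvalues above $\mu$. The trace is at most $5d$, so there are at most $s$ of these.

With $J_i=U_i^\top S^{1/2}$, we have $\sum_i\operatorname{tr}(J_i^\top\Lambda_iJ_i)=1$. Hence
$$\|J_1\|_F^2\le1/\mu,\qquad \|\Lambda_2J_2\|_F^2\le\mu,\qquad \|\Lambda_2\|_F^2\le5d\mu.$$
For $K=(U_1^\top G)^\dagger J_1$,
$$D-S^{-1/2}YK=U_2\Lambda_2J_2-U_2\Lambda_2U_2^\top GK-S^{-1/2}\Xi K.$$
The matrix $U_2^\top G$ is independent of $K$. By Lemma 8 and $S^{-1}\preceq5dI$, the three terms have mean squared Frobenius norms at most $\mu$, $d/s$ and $3\omega L^2$. The columns of $S^{-1/2}YK$ lie in the range of $Q$, so
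$$\mathbb E\|D_\perp\|_F^2\lesssim d/s+\omega L^2.$$

**Regression error.** With $K'=(Q^\top G')^\dagger$,
$$(B-A)S^{-1/2}=-D_\perp^\top+D_\perp^\top G'K'Q^\top+\Xi'K'Q^\top.$$
Condition on the first block of calls. Then $D_\perp^\top G'$ is independent of $K'$. Lemma 8 with $U=Q$ and $J=I$ bounds the mean squared norms of the last two terms by $\|D_\perp\|_F^2$ and $3\omega L^2$. This proves (4).

**Corrected estimate.** Condition on the first two blocks. For a fixed vector $y$, put $z=S^{1/2}y$ and $N=(A-B)S^{-1/2}$. Then
$$Ey=\frac1s\sum_{i=1}^s\big[(Ng_i''+\xi_i'')\,g_i''^\top z-Nz\big].$$
The summands are martingale differences. By (2) and (3), each has second moment at most $3(\|N\|_F^2+\omega L^2)\|z\|^2$. Averaging over $B$ with (4) gives $\mathbb E\|Ey\|^2\le\beta\,y^\top Sy$, which is (5). □
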